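\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\usepackage{geometry,times,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Exact Stability Thresholds for the Tabular Dynamic CVaR Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic CVaR critic of Luo and Delage (2026) learns a quantile on a fast time scale and a value on a slow one. Its convergence guarantee assumes bounded iterates. We determine when this assumption can be dropped, for the tabular critic with rewards in $[0,1]$ and risk level $\alpha$ below the discount factor $\gamma$. Time-scale separation does not suffice. For initial values in the range of the returns, and small learning rates whose ratio is constant or grows slowly, we find the exact threshold on the \emph{initial} ratio. It has a closed form, asymptotic to $2/(\alpha(1-\gamma)^2)$ as $\gamma\to1$. Above it, the iterates are bounded on every sample path. Below it, under i.i.d.\ sampling, they diverge with positive probability in every fully supported MDP with at least three states, and almost surely if the rates are constant. For arbitrary initial values, we characterize the Robbins--Monro schedules with nondecreasing ratio that are always stable. Their error cannot decay with an exponent above $\alpha(1-\gamma)/(2(\gamma-\alpha))$. This exponent is tight for synchronous updates whenever it is at most $1/2$.
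\end{abstract}

\section{Introduction}
Dynamic risk measures give risk-averse reinforcement learning a Bellman equation~\citep{ruszczynski2010}. For conditional value-at-risk (CVaR), solving this equation from single transitions calls for a second estimate, the quantile that marks off the tail. \citet{luo2026} build a model-free actor-critic algorithm on this idea. Their critic updates a quantile table $q$ quickly and a value table $Q$ slowly. Their convergence result for dynamic expectile needs no stability assumption, but the one for dynamic CVaR (Proposition~3.5 there) assumes that $q_t$ and $Q_t$ stay bounded.

One might expect this assumption to be removable, as it is for Q-learning~\citep{tsitsiklis1994}. Two features of the critic stand in the way. 1) While the quantile is too high, the value update bootstraps with coefficient $\gamma/\alpha$ in place of $\gamma$, and this exceeds one at the usual risk levels. 2) The quantile moves at a bounded speed however wrong it is. The value can therefore outrun the variable that is supposed to be the fast one.

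We show how far the guarantee can be improved for the tabular critic with $\alpha<\gamma$ and rewards in $[0,1]$. First, the assumption cannot simply be deleted: standard two-time-scale rates can diverge on every sample path of a one-state problem. Next, for initial values in the range of the returns and small rates with a constant or slowly growing ratio, we find the exact ratio $\kappa^*$ that is needed at the start of learning. Our main result is the lower bound. It holds under i.i.d.\ sampling in every fully supported MDP with at least three states, and a matching upper bound holds in all finite MDPs. Finally, among Robbins--Monro schedules with nondecreasing ratio, we characterize those that are stable from every initial value. We show that they are all slow when $\gamma$ is near one, and we find their best convergence exponent under synchronous updates.

\section{Preliminary}
\subsection{Dynamic CVaR}
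Random variables carry a tilde when we refer to their distribution. The left-tail CVaR at level $\alpha\in(0,1)$ is
\begin{equation}\label{eq:cvar}
\CVaR_\alpha[\tilde x]=\max_{y\in\mathbb R}\Big\{y-\frac1\alpha\E[(y-\tilde x)_+]\Big\},
\end{equation}
and an $\alpha$-quantile of $\tilde x$ attains the maximum~\citep{rockafellar2000}. CVaR is monotone and concave, and it commutes with the addition of constants.

Consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, discount factor $\gamma$, and joint law $P(\cdot|s,a)$ of the reward and the next state. For a fixed policy $\pi$, let
\[
\mathcal T^\pi Q(s,a)=\CVaR_\alpha\big[\tilde r(s,a)+\gamma V(\tilde s')\big],\qquad V(s')=\sum_{a'}\pi(a'|s')Q(s',a').
\]
This operator is a $\gamma$-contraction in the sup-norm $\|\cdot\|$. Its fixed point is $Q^\pi$, with state values $V^\pi$. The following assumption is in force throughout.

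\begin{assumption}\label{ass:1}
1) $\mathcal S\times\mathcal A$ is finite. 2) Rewards lie in $[0,1]$ and have bounded densities. 3) For each pair $(s,a)$, the variable $\tilde r(s,a)+\gamma V^\pi(\tilde s')$ has a unique $\alpha$-quantile $q^\pi(s,a)$. 4) $0<\alpha<\gamma<1$.
\end{assumption}
Conditions 1--3 are also assumed by \citet{luo2026}, and condition 4 holds in all their CVaR experiments. We write
\[
H=\frac1{1-\gamma},\qquad c=\frac{1-\alpha}{\alpha},\qquad \lambda=\frac\gamma\alpha-1\in(0,c).
\]

\subsection{The Two-Time-Scale Critic}
Given a transition $(s,a,r,s')$ at time $t$, the critic forms the backup $x_t=r+\gamma V_t(s')$ and updates the two entries at $(s,a)$:
\begin{equation}\label{eq:critic}
\begin{aligned}
q_{t+1}&=q_t+\eta_t\big(\alpha-\mathbb I\{x_t<q_t\}\big),\\
Q_{t+1}&=(1-\zeta_t)Q_t+\zeta_t\hat Q_t,\qquad \hat Q_t=q_t-\tfrac1\alpha(q_t-x_t)_+ .
\end{aligned}
\end{equation}
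We omit the argument $(s,a)$ when it is clear, and read inequalities between tables entrywise. Under \emph{i.i.d.\ sampling}, each step updates one pair, drawn independently from a distribution $d>0$. Under \emph{synchronous sampling}, each step updates all pairs. Transitions are drawn afresh from $P$. Statements that name neither model hold for both.

A \emph{schedule} is a deterministic sequence of rates $\eta_t>0$ and $\zeta_t\in(0,1]$ with $\sum_t\zeta_t=\infty$. Its \emph{ratio} is $\kappa_t=\eta_t/\zeta_t$, and we put $B_t=\sum_{k<t}\zeta_k$. A schedule is \emph{regular} if $\kappa_t$ is nondecreasing and $\sum_t\eta_t^2<\infty$. Both rates then satisfy the Robbins--Monro conditions. Time-scale separation means $\kappa_t\to\infty$. Our running example is the regular two-time-scale family
\begin{equation}\label{eq:family}
\zeta_t=\frac{\beta}{t+t_0},\qquad \kappa_t=\kappa\Big(1+\frac t{t_0}\Big)^{\sigma},\qquad \kappa>0,\quad t_0\ge\beta>0,\quad 0<\sigma<\tfrac12 .
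\end{equation}

\section{Main Results}
We begin with a one-state example. We then treat initial values in $[0,H]$, and afterwards arbitrary initial values.

\subsection{Time-Scale Separation Does Not Imply Stability}
Let $\Pi_t=\prod_{k<t}(1+\lambda\zeta_k)$. This is the factor by which $Q$ can grow while the quantile lags.

\begin{proposition}\label{prop:one}
Consider an MDP with one state, one action, and rewards at most $\bar r$. Let $q_0=Q_0=m$. If
\begin{equation}\label{eq:one}
(1-\gamma)m-\bar r>(1-\alpha)^2\sum_{t\ge0}\frac{\eta_t}{\Pi_{t+1}},
\end{equation}
then there is $\Delta>0$ such that $Q_t\le m-\Delta(\Pi_t-1)\to-\infty$ on every sample path.
\end{proposition}

Appendix~\ref{app:one} gives the proof. Sec.~\ref{sec:examples} gives an instance that meets every hypothesis of Proposition~3.5 of \citet{luo2026} except boundedness.

\subsection{The Exact Threshold}
Define
\begin{equation}\label{eq:threshold}
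\kappa^*=\frac{\alpha}{\gamma(1-\alpha)^2\big(\ln\frac1{1-\rho}-\rho\big)},\qquad\text{where}\quad \rho=\frac{\alpha(1-\gamma)}{\gamma(1-\alpha)}\in(0,1).
\end{equation}
For fixed $\alpha$, we have $\kappa^*\to0$ as $\gamma\downarrow\alpha$, and $\kappa^*\sim2/(\alpha(1-\gamma)^2)$ as $\gamma\to1$.

Call an MDP \emph{fully supported} if, for all $s,a,s'$ and $\epsilon>0$, both $\{\tilde s'=s',\tilde r\le\epsilon\}$ and $\{\tilde s'=s',\tilde r\ge1-\epsilon\}$ have positive probability under $P(\cdot|s,a)$. Uniform transitions with independent uniform rewards are an example.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\kappa<\kappa^*$. Consider any fully supported MDP with at least three states, any policy, and i.i.d.\ sampling. There is $\epsilon>0$ such that the following holds for all initial tables with entries in $[0,H]$. If $\zeta_t\le\epsilon$ and $\kappa\le\kappa_t\le\kappa e^{\epsilon B_t}$ for all $t$, then with positive probability every entry of $Q_t$ tends to $-\infty$. If moreover the rates are constant, then $\|(q_t,Q_t)\|\to\infty$ almost surely.
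\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $\kappa>\kappa^*$. There are $\epsilon,C>0$, depending only on $\alpha,\gamma,\kappa$, such that the following holds for every MDP, every policy, and all initial tables with entries in $[0,H]$. If $\kappa_t$ is nondecreasing, $\kappa_0\ge\kappa$, and $\eta_t\le\epsilon$ for all $t$, then $\sup_t\|(q_t,Q_t)\|\le C$ on every sample path. If moreover the schedule is regular, then $Q_t\to Q^\pi$ almost surely.
\end{theorem}

The rate conditions of both theorems are met by small constant rates with ratio $\kappa$. They are also met by Eq.~\ref{eq:family} when $\beta$ and $t_0/\beta$ are large, because there $\eta_t\le\kappa\beta/t_0$ and $\kappa_t\le\kappa e^{\sigma B_t/\beta}$. So although $\kappa_t\to\infty$ in this family, it is the initial ratio that decides almost sure convergence.

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. Both rest on one mechanism. A suitable mixture of high and low backups holds $q$ at the high level while $Q$ settles at the low level. Let $Y$ be the gap between the levels. If only low backups follow, then $q$ descends at speed $v=(1-\alpha)\kappa$ in the clock $B_t$. Meanwhile $Q$ falls \emph{below} the low level, by as much as
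\begin{equation}\label{eq:f}
f_v(Y)=c\big(Y-v\ln(1+Y/v)\big).
\end{equation}
Two states can pass this overshoot back and forth while a third supplies backups near $H$. One pass turns a value $-L$ into $-\gamma L-f_v(H+\gamma L)$. This map has no fixed point exactly when $\kappa<\kappa^*$. For the upper bound, we use the curve traced during the descent as the boundary of an invariant set, which shows that no sequence of samples does more harm.

The boundedness proof uses only that $V_t(s')$ is a convex combination of entries of $Q_t$. It therefore remains valid when an actor changes the policy at every step.

\subsection{Arbitrary Initial Values}
Proposition~3.5 of \citet{luo2026} places no restriction on the initial tables. The next theorem identifies the regular schedules for which its boundedness assumption is redundant.

\begin{theorem}\label{thm:global}
For a regular schedule, the following are equivalent.

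1) The iterates are almost surely bounded for every MDP, policy, and initial tables.

2) $Q_t\to Q^\pi$ almost surely for every MDP, policy, and initial tables.

3) $\sum_t\eta_te^{-\lambda B_t}=\infty$.

\noindent When they hold, the iterates are bounded by a deterministic constant, which may depend on the initial tables.
\end{theorem}

We call such a schedule \emph{globally stable}. For Eq.~\ref{eq:family}, the condition is $\lambda\beta\le\sigma$. No regular schedule with $\zeta_t\asymp t^{-p}$ and $p<1$ is globally stable. The condition forces $\zeta_t$ to be small, and this limits the speed of learning.

\begin{theorem}\label{thm:rate}
Let $\nu^*=\dfrac{\alpha(1-\gamma)}{2(\gamma-\alpha)}$.

1) For every globally stable schedule, every MDP and policy, and zero initial tables, $\E\|Q_t-Q^\pi\|$ is not $O(t^{-\nu})$ for any $\nu>\nu^*$.

2) Use synchronous sampling and Eq.~\ref{eq:family}. If the iterates are bounded by a deterministic constant, then $\E\|Q_t-Q^\pi\|=O(t^{-\nu})$ for every $\nu<\min\{(1-\gamma)\beta,\sigma\}$.

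In particular, with $\beta=\sigma/\lambda$ and $\sigma$ near $1/2$, globally stable schedules attain every exponent below $\min\{\nu^*,1/2\}$ under synchronous sampling.
\end{theorem}

For comparison, take initial tables in $[0,H]$ and $\kappa>\kappa^*$. Theorem~\ref{thm:upper} then allows $\beta$ to be large, and part 2 gives every exponent below $1/2$. The exponent $\nu^*$ is thus the price of fixing the schedule without knowing the scale of the initial error.

The proofs are in Appendices~\ref{app:global} and~\ref{app:rate}. Condition 3 is necessary by Proposition~\ref{prop:one}. For sufficiency, we show that it makes the ratio overtake the size of the iterates, after which a rescaled Theorem~\ref{thm:upper} applies.

\subsection{Related Work}
For a fixed random variable, Eq.~\ref{eq:critic} is the quantile and CVaR recursion of \citet{bardou2009}, in which the value does not feed back into the samples. \citet{jiang2018} use such updates in finite-horizon MDPs and project both estimates onto compact sets. \citet{huang2021} treat discounted problems by estimating the risk in an inner loop. We study the single-loop, unprojected rule of \citet{luo2026}.

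The closest observation to ours is by \citet{wu2026}. For the algorithm of \citet{huang2021}, they point out that a lagging quantile amplifies errors and can make training diverge. They propose remedies and evaluate them empirically. We are not aware of an earlier exact stability threshold for these recursions.

The stability criteria of \citet{lakshminarayanan2017} and \citet{mahadevan2026} for two-time-scale stochastic approximation require the fast ODE, rescaled at infinity, to have a globally asymptotically stable equilibrium. Here the fast drift is bounded, so its rescaled limit is zero and these criteria do not apply.

Some of our tools are borrowed. Telescoping a quantile update along an arbitrary sample path is the basic step of adaptive conformal inference~\citep{gibbs2021}, and telescoping its square is the usual regret argument~\citep{zinkevich2003}. Our treatment of asynchronous noise follows \citet{tsitsiklis1994}. The slowness of small $1/t$ rates is well known for Q-learning~\citep{szepesvari1997}. Theorem~\ref{thm:rate} shows that for the CVaR critic, global stability forces this slowness.

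\section{Examples}\label{sec:examples}
The figures below come from the formulas above, not from simulation. We take $\alpha=0.1$ and $\gamma=0.999$, as in the tabular experiments of \citet{luo2026}. Then $\lambda=8.99$.

\textbf{One state.} Let the reward be uniform on $[0,0.05]$ and let $q_0=Q_0=H$. Up to a translation, this is zero initialization with rewards in $[-1,-0.95]$. Eq.~\ref{eq:one} holds whenever $\sum_t\eta_t/\Pi_{t+1}\le1.17$. For $\eta_t=(t+1)^{-2/3}$ and $\zeta_t=(t+1)^{-1}$, we have $\Pi_t\ge(t+1)(t+2)/2$, so the sum is at most $1$. For the constant rates $\eta=10^{-2}$ and $\zeta=10^{-3}$ of those experiments, the sum is $10/8.99<1.12$. In both cases $Q_t\to-\infty$ on every path.

\textbf{Thresholds.} For the same $\alpha$ and $\gamma$, we get $\kappa^*\approx2.0\times10^7$ and $\nu^*\approx5.6\times10^{-5}$. For the milder choice $\alpha=0.9$ and $\gamma=0.99$, we get $\kappa^*\approx2.1\times10^4$ and $\nu^*=0.05$.

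\textbf{Discussion.} These results do not contradict the experiments of \citet{luo2026}, whose domains are episodic and whose full algorithm has mini-batches and target networks. Also, Theorem~\ref{thm:lower} relies on rare sample sequences. Its probability of divergence may be tiny, and under constant rates the time to divergence may be very long. It marks the limit of almost sure guarantees, whereas Proposition~\ref{prop:one} describes a failure that occurs in every run.

\section{Conclusion and Future Work}
When $\alpha<\gamma$, boundedness of the tabular dynamic CVaR critic does not follow from time-scale separation. For initial values in $[0,H]$ and small rates with a constant or slowly growing ratio, it is governed by the threshold in Eq.~\ref{eq:threshold}. For regular schedules and arbitrary initial values, it is governed by a single series, whose divergence caps the convergence exponent at $\nu^*$.

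\textbf{Limitations and future work.} Our positive results need a nondecreasing ratio, and the case $\kappa=\kappa^*$ is not settled. Our negative results concern deterministic schedules without projection. When the reward range is known, projecting onto $[0,H]$ enforces boundedness. It remains open to estimate the probability of divergence below $\kappa^*$, and to find the threshold when a target network is used.

\appendix
\section{Derivations and Proofs}
\subsection{Basic Identities}
Let $\xi_t=\mathbb I\{x_t<q_t\}/\alpha-1\in\{-1,c\}$. Eq.~\ref{eq:critic} gives
\begin{equation}\label{eq:xi}
q_{t+1}=q_t-\alpha\eta_t\xi_t,\qquad
\hat Q_t=(1+\xi_t)x_t-\xi_tq_t=\min\Big\{q_t,\ \frac{x_t}\alpha-cq_t\Big\}\le x_t .
\end{equation}
In particular, $q$ moves by at most $\eta_t$. It moves down if $x_t<q_t$ and up otherwise.

For $v=(1-\alpha)\kappa$ and $Y\ge0$, let $\psi_v(Y)=(1-\gamma)Y-\gamma f_v(Y)$. Then $\psi_v(0)=0$ and $\psi_v'(Y)=\gamma c\big(\rho-Y/(Y+v)\big)$. Hence $\psi_v$ is strictly increasing up to $Y^*=v\rho/(1-\rho)$, and
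\begin{equation}\label{eq:psi}
\max_{Y\ge0}\psi_v(Y)=\psi_v(Y^*)=\gamma cv\Big(\ln\frac1{1-\rho}-\rho\Big)=\frac\kappa{\kappa^*}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}
Let $D_t=cq_t-\lambda Q_t-\bar r/\alpha$. By Eq.~\ref{eq:xi}, $Q_{t+1}\le Q_t-\zeta_tD_t$ and $q_{t+1}\ge q_t-(1-\alpha)\eta_t$. Thus $D_{t+1}\ge(1+\lambda\zeta_t)D_t-c(1-\alpha)\eta_t$, and
\[
\frac{D_t}{\Pi_t}\ge\frac1\alpha\Big((1-\gamma)m-\bar r-(1-\alpha)^2\sum_{k\ge0}\frac{\eta_k}{\Pi_{k+1}}\Big)=:\lambda\Delta>0 .
\]
Since $\lambda\zeta_t\Pi_t=\Pi_{t+1}-\Pi_t$, summing gives $Q_t\le m-\Delta(\Pi_t-1)$. Finally, $\Pi_t\ge1+\lambda B_t\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The \emph{duration} of a block of steps is the sum of $\zeta_t$ over the block. For $K\ge1$, call a pair of tables \emph{$K$-separated} if $Q\le-M$ and $q\ge-M/K$ for some $M\ge K$. Part 1 shows that such tables can be reached. Part 2 shows that they lead to divergence.

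\subsubsection{Part 1}
\begin{lemma}\label{lem:steer}
In the setting of Theorem~\ref{thm:lower}, for every $K\ge1$ there is $\epsilon_0\in(0,1]$ with the following property. For every $R\ge H$ there is $T<\infty$ such that, if $\zeta_t\le\epsilon_0$ and $\kappa\le\kappa_t\le\kappa+\epsilon_0$ whenever $B_t\le T$, then the tables become $K$-separated at a time with $B_t\le T$ with positive probability. For a given schedule, this probability is bounded below uniformly over $\|(q_0,Q_0)\|\le R$.
\end{lemma}

\begin{proof}
At each step we prescribe, as a function of the past, the pair to be updated, the next state, and one of the events $r\le\epsilon_0$ and $r\ge1-\epsilon_0$. By full support, each prescription is met with conditional probability at least some $p_0>0$. A bounded duration contains a bounded number of steps. It therefore suffices to give prescriptions of bounded total duration.

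Below, bounds on durations may depend on $R$ and $\epsilon_0$. The constants in $O(\epsilon_0)$ depend only on $\alpha,\gamma,\kappa$ and the gap $Y$, and not on $R$. A step changes an entry by at most a constant times $\zeta_t(1+\|(q_t,Q_t)\|)$, so the tables stay bounded over a bounded duration. Put $v=(1-\alpha)\kappa$ and $\delta=(1-\kappa/\kappa^*)/5$, and label three of the states $1,2,3$.

\textbf{Reset.} Feed a pair $(s,a)$ transitions to a fixed state $s'\ne s$ with $r\ge1-\epsilon_0$. All backups are within $\epsilon_0$ of the constant $1+\gamma V(s')$. The entry $q$ moves toward this constant, by at least $\kappa\min\{\alpha,1-\alpha\}$ per unit duration, until it is within $O(\epsilon_0)$, and then it stays that close. From then on $\hat Q$ is also within $O(\epsilon_0)$ of the constant, and after a further bounded duration so is $Q$.

Do this for all actions of state 1 with $s'=2$, then for all actions of state 2 with $s'=1$, and repeat. Each pass multiplies the distance to $H$ by $\gamma$, up to $O(\epsilon_0)$. After enough passes, treat the remaining states with $s'=1$. For small $\epsilon_0$, all entries of both tables now lie in $[H-\delta,H+\delta]$.

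\textbf{Overshoot.} Fix a pair $(s,a)$. Suppose that we can prescribe \emph{high} backups $x\ge h$ and \emph{low} backups $x\le l$, both through states other than $s$, where $Y=h-l>0$. We claim that in bounded duration we can reach
\begin{equation}\label{eq:overshoot}
Q\le l-f_v(Y)+O(\epsilon_0),\qquad q\ge h-v\ln(1+Y/v)-O(\epsilon_0).
\end{equation}
Write $y_t=q_t-l$ and $z_t=l-Q_t$.

First, feed a high backup when $q_t\le h$ and a low one when $q_t>h$. After a bounded duration, $|q_t-h|=O(\epsilon_0)$, and this persists. For both kinds of backup, Eq.~\ref{eq:xi} gives $\hat Q_t\le l-\xi_ty_t$. Therefore
\[
z_{t+1}\ge(1-\zeta_t)z_t+\zeta_t\xi_tY-O(\epsilon_0\zeta_t),\qquad q_{t+1}-q_t=-\alpha\kappa\zeta_t\xi_t+O(\epsilon_0\zeta_t).
\]
The terms in $\xi_t$ cancel in $w_t=z_t+Y(q_t-h)/(\alpha\kappa)$. As $w_t=z_t+O(\epsilon_0)$, we obtain $w_{t+1}\ge(1-\zeta_t)w_t-O(\epsilon_0\zeta_t)$. After a further bounded duration, $z_t\ge-O(\epsilon_0)$.

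Second, feed only low backups for duration $\tau=\ln(1+Y/v)$, up to one step. Let $b_t$ be the duration elapsed in this phase. Then $y_t\ge Y-vb_t-O(\epsilon_0)$, and Eq.~\ref{eq:xi} gives $z_{t+1}\ge(1-\zeta_t)z_t+\zeta_tcy_t$. The sequence $g_t=c(Y+v-vb_t)$ satisfies $g_{t+1}=(1-\zeta_t)g_t+\zeta_tc(Y-vb_t)$. Subtracting, and using $1-\zeta\le e^{-\zeta}$, we get
\[
z_t\ge c(Y+v-vb_t)-c(Y+v)e^{-b_t}-O(\epsilon_0).
\]
At $b_t=\tau+O(\epsilon_0)$ the right side is $f_v(Y)-O(\epsilon_0)$. This proves Eq.~\ref{eq:overshoot}.

\textbf{Amplification.} Leave state 3 untouched. For $\epsilon_0\le(1-\gamma)\delta$, it supplies high backups with $h=H-\delta$. Let
\[
L_n=-H-\delta+n\delta,\qquad Y_n=H+\gamma L_n-2\delta\ge1-3\delta>0 .
\]
Suppose that $Q(s,\cdot)\le-L_n$ for one state $s\in\{1,2\}$, as is true for $n=0$. That state supplies low backups with $l=\delta-\gamma L_n$, so the gap is $Y_n$. By Eq.~\ref{eq:psi},
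\[
f_v(Y_n)\ge\frac{(1-\gamma)Y_n-\kappa/\kappa^*}{\gamma}\ge(1-\gamma)L_n+3\delta .
\]
Apply the overshoot to each action of the other state in $\{1,2\}$. If the errors in Eq.~\ref{eq:overshoot} are at most $\delta$, its $Q$-entries end at or below $2\delta-\gamma L_n-f_v(Y_n)\le-L_{n+1}$.

Run these rounds for $n=0,\dots,N$, and put $L=L_N$. States 1 and 2 now have $Q\le-L$ and $q\ge-v\ln(1+Y_N/v)$. Finally, feed each pair of every other state transitions to state 1, for a duration in $[1,2]$. Its $q$-entry stays above $-2(\kappa+1)$. Since $\gamma>\alpha$, for large $L$ we have
\[
\hat Q\le\frac{1-\gamma L}\alpha+2c(\kappa+1)\le-L,
\]
and its $Q$-entry ends at or below $-L+(L+H+1)/e\le-L/2$.

Thus $Q\le-L/2$ everywhere, while the lower bound on $q$ is logarithmic in $L$. Choose $N$ so large that the tables are $K$-separated with $M=L/2$. Then choose $\epsilon_0$ so small that the finitely many errors above are at most $\delta$. Neither choice depends on $R$.
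\end{proof}

\subsubsection{Part 2}
\begin{lemma}\label{lem:trap}
Under i.i.d.\ sampling, there are $K\ge1$ and $\epsilon_1>0$, depending only on $\alpha,\gamma,\kappa,d$, with the following property. Suppose that the tables are $K$-separated at time $t_1$, and that $\kappa_t\le(\kappa+1)e^{\epsilon_1(B_t-B_{t_1})}$ for $t\ge t_1$. Then, with conditional probability at least $2/3$, every entry of $Q_t$ tends to $-\infty$.
\end{lemma}

\begin{proof}
Split the steps from $t_1$ on into windows of duration in $[W,W+1]$. Call a window \emph{good} if, for every pair, the rates $\zeta_t$ of its updates in the window sum to at least $1$. Each such sum has mean at least $W\min d$ and variance at most $W+1$. By Chebyshev's inequality, we can fix $W$ so that each window is good with probability at least $63/64$. The windows are independent. The probability that more than half of the first $j$ are not good is therefore at most $2^j64^{-j/2}=4^{-j}$. So with probability at least $2/3$, the number $n_j$ of good windows among the first $j$ is at least $j/2$ for every $j$. We work on this event.

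Put $\Lambda=1+\lambda/4$ and $M_j=M\Lambda^{n_j}\ge M\Lambda^{j/2}$. Choose $\epsilon_1$ with $e^{\epsilon_1(W+1)}\le\Lambda^{1/4}$. Throughout window $j+1$ we have $q\ge-m_j$, where
\[
m_j=M/K+(j+1)(W+1)(\kappa+1)\Lambda^{(j+1)/4}.
\]
Since $M\ge K$, a large $K$ ensures that $1+m_j\le(\gamma-\alpha)M_j/2$ for all $j\ge0$. As long as $Q\le-M_j$ in this window, Eq.~\ref{eq:xi} gives
\[
\hat Q\le\frac{1+m_j-\gamma M_j}{\alpha}\le-\Big(1+\frac\lambda2\Big)M_j .
\]
Hence $Q\le-M_j$ persists through the window if it holds at the start. If the window is good, then at its end $Q\le-(1+\lambda/2)M_j+\lambda M_j/(2e)\le-\Lambda M_j$. By induction, $Q\le-M_j$ throughout window $j+1$ for every $j$, and $M_j\to\infty$.
\end{proof}

To prove the theorem, take $K$ and $\epsilon_1$ from Lemma~\ref{lem:trap}. Then take $\epsilon_0$ and $T$ from Lemma~\ref{lem:steer} with $R=H$. Choose $\epsilon\le\min\{\epsilon_0,\epsilon_1\}$ with $\kappa e^{\epsilon T}\le\kappa+\epsilon_0$. The two lemmas apply in turn. Hence the event $\mathcal D$ that every entry of $Q_t$ tends to $-\infty$ has positive probability.

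If the rates are constant, then $\kappa_t=\kappa$, and the lemmas apply from every starting time and for every $R\ge H$. The conditional probability of $\mathcal D$ is thus at least some $p_R>0$ whenever $\|(q_t,Q_t)\|\le R$. By L\'evy's zero-one law, $\mathcal D$ holds almost surely on the event that $\|(q_t,Q_t)\|\le R$ infinitely often. But that event is disjoint from $\mathcal D$, so it is null. Letting $R$ run over the integers completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first construct the boundary of the invariant set. Fix $v,Y>0$, and put $Z=f_v(Y)>0$ and $\bar y=Z/c$. For $u\ge v$, define
\[
G_u(y)=Z-cu\,\varphi\big((y-\bar y)_+/u\big),\qquad\varphi(x)=e^x-1-x .
\]

\begin{lemma}\label{lem:barrier}
$G_u(y)$ is nondecreasing in $u$, and $0\le G_u(y)\le Z$ for $y\le Y$. Moreover, let $u=(1-\alpha)\eta/\zeta\ge v$ and $\xi\in\{-1,c\}$. Suppose that $y$ and $y'=y-\alpha\eta\xi$ lie in $[-Z,Y]$, and that $z'\le(1-\zeta)z+\zeta\xi y+h$. Then, with $C_Y=e^{Y/v}/(2\alpha)$,
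\[
z'-G_u(y')\le(1-\zeta)\big(z-G_u(y)\big)+C_Y\zeta\eta+h .
\]
\end{lemma}

\begin{proof}
The power series of $\varphi$ shows that $u\varphi(x/u)$ is nonincreasing in $u$ for $x\ge0$. Since $e^{(Y-\bar y)/v}=1+Y/v$, we have $G_v(Y)=0$. As $G_u$ is nonincreasing in $y$, the first claims follow.

Next, for $y\in[-Z,Y]$,
\begin{equation}\label{eq:inward}
\xi\Big(y+\frac ucG_u'(y)\Big)\le G_u(y).
\end{equation}
Indeed, for $y\le\bar y$ this reads $\xi y\le Z$, which holds on $[-Z,\bar y]$. For $y\ge\bar y$, differentiation shows that the bracket equals $G_u(y)/c\ge0$.

On $[-Z,Y]$, the derivative $G_u'$ is Lipschitz with constant $(c/u)e^{Y/v}$. Also $\alpha\eta=\zeta u/c$ and $|y'-y|\le\eta$. Taylor's formula therefore gives
\[
-G_u(y')\le-G_u(y)+\zeta\xi\frac ucG_u'(y)+C_Y\zeta\eta .
\]
Add the bound on $z'$ and apply Eq.~\ref{eq:inward}.
\end{proof}

\subsubsection{Boundedness}
Take $v=(1-\alpha)\kappa$, $Y=Y^*$, and $u_t=(1-\alpha)\kappa_t\ge v$. Let
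\[
\delta=\frac\kappa{\kappa^*}-1>0,\qquad L=\frac{Z+\delta}{1-\gamma},\qquad\epsilon=\min\{\delta,\ Z,\ \delta/C_Y\}.
\]
Eq.~\ref{eq:psi} says that $(1-\gamma)Y=1+\delta+\gamma Z$, which is the same as $Y=H+\delta+\gamma L$. For each pair, put $y_t=q_t+\gamma L$ and $z_t=-\gamma L-Q_t$. We prove by induction that
\begin{equation}\label{eq:invariant}
Q_t\le H,\qquad-\epsilon\le y_t\le Y,\qquad z_t-G_{u_t}(y_t)\le\delta .
\end{equation}
This holds at $t=0$, because $0\le y_0\le Y$ and $z_0\le0$.

If it holds at time $t$, then $z_t\le Z+\delta=(1-\gamma)L$, so $Q_t\ge-L$. Every backup thus lies in $[-\gamma L,H]$, and $Q_{t+1}\le H$. An entry of $q$ rises only if it is at most $H$, and falls only if it exceeds $-\gamma L$. This gives $-\epsilon\le y_{t+1}\le Y$.

For an updated pair, Eq.~\ref{eq:xi} and $1+\xi_t\ge0$ give $\hat Q_t\ge-\gamma L-\xi_ty_t$. Hence $z_{t+1}\le(1-\zeta_t)z_t+\zeta_t\xi_ty_t$, and Lemma~\ref{lem:barrier} yields
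\[
z_{t+1}-G_{u_t}(y_{t+1})\le(1-\zeta_t)\delta+C_Y\zeta_t\eta_t\le\delta .
\]
For any pair, replacing $u_t$ by $u_{t+1}\ge u_t$ does not increase the left side. This proves Eq.~\ref{eq:invariant}, and so $\|(q_t,Q_t)\|\le H+L+\delta$.

\subsubsection{Convergence}
We use a standard fact.
\begin{lemma}\label{lem:average}
Let $\zeta_t\in[0,1]$ with $\sum_t\zeta_t=\infty$, and let $\sum_th_t$ converge. If $w_{t+1}\le(1-\zeta_t)w_t+\zeta_t\ell+h_t$ for all large $t$, then $\limsup_tw_t\le\ell$.
\end{lemma}
\begin{proof}
The tails $\bar h_t=\sum_{k\ge t}h_k$ tend to zero, and $w_{t+1}+\bar h_{t+1}\le(1-\zeta_t)(w_t+\bar h_t)+\zeta_t(\ell+\bar h_t)$. Iterate this inequality.
\end{proof}

Now let the schedule be regular. When we consider a fixed pair, we set its rates to zero at the steps where it is not updated. They still have infinite sums almost surely. Let $\E_t$ condition on the past and on the choice of pairs at time $t$. For the transition at time $t$, write $x_t^\pi=r+\gamma V^\pi(s')$ and
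\[
\omega_t=q^\pi-\tfrac1\alpha(q^\pi-x_t^\pi)_+-Q^\pi,\qquad\omega_t'=\hat Q_t-\E_t\hat Q_t .
\]
Both are bounded martingale differences. Hence $\sum_t\zeta_t\omega_t$, $\sum_t\zeta_t\omega_t'$ and $\sum_t\eta_t(\xi_t-\E_t\xi_t)$ converge almost surely. Fix a path on which all of this holds.

We need two bounds on the target. If $\gamma(Q_t-Q^\pi)\le m$ for a scalar $m$, then Eq.~\ref{eq:cvar} gives
\begin{equation}\label{eq:up}
\hat Q_t\le\mathcal T^\pi Q_t+\omega_t'\le Q^\pi+m+\omega_t' .
\end{equation}
If $\gamma(Q^\pi-Q_t)\le m$, then $x_t\ge x_t^\pi-m$. Using Eq.~\ref{eq:xi} and $0\le1+\xi_t\le1/\alpha$, we get
\begin{equation}\label{eq:down}
\begin{aligned}
\hat Q_t&\ge q^\pi+(1+\xi_t)(x_t^\pi-q^\pi)-m-\xi_t(q_t-q^\pi+m)\\
&\ge Q^\pi+\omega_t-m-\xi_t(q_t-q^\pi+m).
\end{aligned}
\end{equation}

\textbf{First}, let $\ell^+=\max_{s,a}\limsup_t(Q_t-Q^\pi)$. Eq.~\ref{eq:up} and Lemma~\ref{lem:average} give $\ell^+\le\gamma\ell^+$, so $\ell^+\le0$. Consequently $\ell=\max_{s,a}\limsup_t(Q^\pi-Q_t)$ lies in $[0,H+L]$.

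\textbf{Second}, for every pair,
\begin{equation}\label{eq:qrange}
q^\pi-\gamma\ell\le\liminf_tq_t\le\limsup_tq_t\le q^\pi .
\end{equation}
To see this, fix $\delta'>0$. For large $t$, every possible transition satisfies $x_t^\pi-\gamma\ell-\delta'\le x_t\le x_t^\pi+\delta'$. By uniqueness of the quantile, there is $p>0$ such that the mean increment of $q_t$ is at most $-p\eta_t$ when $q_t\ge q^\pi+2\delta'$, and at least $p\eta_t$ when $q_t\le q^\pi-\gamma\ell-2\delta'$. Add to $q_t$ the tail of its noise series, which tends to zero. The resulting sequence moves by exactly the mean increments. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, it eventually stays in $[q^\pi-\gamma\ell-4\delta',q^\pi+4\delta']$. Eq.~\ref{eq:qrange} follows.

\textbf{Third}, fix $\delta'>0$ and put $m=\gamma\ell+\delta'$. Redefine $y_t=q_t-q^\pi+m$ and $z_t=Q^\pi-m-Q_t$. For large $t$, Eq.~\ref{eq:qrange} gives $y_t\in[0,m+\delta']$, and Eq.~\ref{eq:down} gives
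\[
z_{t+1}\le(1-\zeta_t)z_t+\zeta_t\xi_ty_t-\zeta_t\omega_t .
\]
Apply Lemma~\ref{lem:barrier} with $m+\delta'$ in place of $Y$, and then Lemma~\ref{lem:average}, noting that $\sum_t\zeta_t\eta_t<\infty$. This gives $\limsup_t\big(z_t-G_{u_t}(y_t)\big)\le0$, and so $\limsup_tz_t\le f_v(m+\delta')$. Maximizing over pairs and letting $\delta'\to0$ yields $(1-\gamma)\ell\le f_v(\gamma\ell)$, that is, $\psi_v(\gamma\ell)\le0$. But $\gamma\ell\le\gamma(H+L)\le Y^*$, and $\psi_v>0$ on $(0,Y^*]$. Hence $\ell=0$, and $Q_t\to Q^\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
Since $\sum_t\zeta_t^2<\infty$, we have $\Pi_{t+1}\asymp e^{\lambda B_t}$. If condition 3 fails, then Eq.~\ref{eq:one} holds for large $m$, and conditions 1 and 2 both fail. Now assume condition 3. As $\sum_t\zeta_te^{-\lambda B_t}<\infty$, it forces $\kappa_t\to\infty$.

\textbf{First}, we introduce a potential. Let $U_0=\max\{H,\|(q_0,Q_0)\|\}$ and $U=U_0+\sup_t\eta_t$. By Eq.~\ref{eq:xi} and induction, $Q_t\le U_0$ and $q_t\le U$. Thus $p_t=U-q_t$ and $z_t=U-Q_t$ are nonnegative. Put
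\[
\theta=\min\Big\{1-\gamma,\frac1{8\kappa^*}\Big\},\qquad k_t=\theta\alpha\kappa_t,\qquad\phi_k(p)=\theta\,\frac{(k-p)_+^2-k^2}{2k},\qquad w_t=z_t+\phi_{k_t}(p_t).
\]
For $p\ge0$, the value $\phi_k(p)$ lies in $[-\theta k/2,0]$ and is nonincreasing in $k$. The derivative $\phi_{k_t}'(p)=-(k_t-p)_+/(\alpha\kappa_t)$ is Lipschitz with constant $1/(\alpha\kappa_t)$.

Let $\epsilon$ be the constant of Theorem~\ref{thm:upper} for $\kappa=2\kappa^*$. Choose $t_1$ so that, for $t\ge t_1$,
\[
\eta_t\le\min\{1,\epsilon\},\qquad k_t\ge\max\Big\{\frac{4(U+1)}{1-\gamma},\frac2{\alpha\lambda}\Big\}.
\]
Consider an update at a time $t\ge t_1$. If $x_t<q_t$, then $p$ rises by $(1-\alpha)\eta_t$ and $U-\hat Q_t=(U-x_t)/\alpha-cp_t$. Otherwise $p$ falls by $\alpha\eta_t$ and $U-\hat Q_t=p_t$. In both cases the Taylor remainder of $\phi_{k_t}$ is at most $\zeta_t/\alpha$. Using $\phi\le0$ and $p+(k-p)_+=\max\{p,k\}$, we obtain
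\begin{equation}\label{eq:potential}
w_{t+1}\le(1-\zeta_t)w_t+\zeta_t\cdot
\begin{cases}
(U-x_t+1)/\alpha-ck_t,&x_t<q_t,\\
\max\{p_t,k_t\}+1/\alpha,&x_t\ge q_t.
\end{cases}
\end{equation}

\textbf{Second}, we compare with a scalar sequence. Let $N_{t_1}$ be a deterministic upper bound on all entries of $p_{t_1}$ and $z_{t_1}$. Define
\[
N_{t+1}=(1+\lambda\zeta_t)N_t-\tfrac\lambda4\zeta_tk_t .
\]
At step $t$, the quantity $N_t/\Pi_t$ decreases by $\lambda\theta\alpha\eta_t/(4\Pi_{t+1})$. By condition 3 it tends to $-\infty$. Hence there is a first time $t_2\ge t_1$ with $N_{t_2}<k_{t_2}$, and this time is deterministic.

We claim that $p_t\le N_t$ and $w_t\le N_t$ for $t_1\le t\le t_2$. This holds at $t_1$. Suppose that it holds at some $t<t_2$. Then $k_t\le N_t\le N_{t+1}$ and $z_t\le N_t+\theta k_t/2$. Every backup therefore satisfies
\[
U-x_t+1\le U+1+\gamma N_t+\theta k_t/2\le\gamma N_t+\tfrac34(1-\gamma)k_t\le N_t .
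\]
An entry of $p$ rises only when $p_t<U-x_t$, and then by at most $1$. So $p_{t+1}\le N_{t+1}$. The first case of Eq.~\ref{eq:potential} is at most $(1+\lambda)N_t-ck_t/4$, and the second is at most $N_t+\lambda k_t/2$. Both are at most $(1+\lambda)N_t-\lambda k_t/4$, so $w_{t+1}\le N_{t+1}$. At pairs that are not updated, neither $p$ nor $w$ increases. This proves the claim.

\textbf{Third}, we rescale. At time $t_2$, all entries of $q$ and $Q$ lie in $[-R,R]$, where $R=2k_{t_2}\ge H$. Let $\chi=H/(2R)\le1$. Eq.~\ref{eq:critic} is preserved by the substitution
\[
q\mapsto\chi(q+R),\qquad Q\mapsto\chi(Q+R),\qquad r\mapsto\chi\big(r+(1-\gamma)R\big),\qquad\eta_t\mapsto\chi\eta_t .
\]
The new tables lie in $[0,H]$, and the new MDP satisfies Assumption~\ref{ass:1}. The new quantile rates are at most $\epsilon$, and the new ratio at time $t_2$ is $H/(4\theta\alpha)\ge2\kappa^*$. Theorem~\ref{thm:upper}, applied from time $t_2$, gives a deterministic bound and almost sure convergence. \qed

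\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\subsubsection{Part 1}
Let $m_0=\min_{s,a}Q^\pi(s,a)$. It is positive, because the rewards are nonnegative and have densities. Put $m_t=m_0\prod_{k<t}\big(1-(1-\gamma)\zeta_k\big)$. Let $d$ be the probability that a given pair is updated, with $d=1$ under synchronous sampling. Eq.~\ref{eq:cvar} and concavity of $\mathcal T^\pi$ give
\[
\E Q_{t+1}\le(1-d\zeta_t)\E Q_t+d\zeta_t\,\mathcal T^\pi\E Q_t .
\]
By induction, $\E Q_t\le Q^\pi-m_t$, and so $\E\|Q_t-Q^\pi\|\ge m_t\asymp e^{-(1-\gamma)B_t}$.

We have $\sum_t\eta_te^{-\lambda B_t}=\infty$ and $\sum_t\eta_t^2<\infty$. The Cauchy--Schwarz inequality then gives $\sum_te^{-2\lambda B_t}=\infty$. Since $2\lambda=(1-\gamma)/\nu^*$,
\[
\sum_t\big(\E\|Q_t-Q^\pi\|\big)^{1/\nu^*}=\infty .
\]
This excludes the rate $O(t^{-\nu})$ for every $\nu>\nu^*$.

\subsubsection{Part 2}
Fix $0<\nu<\min\{(1-\gamma)\beta,\sigma\}$. Choose $\delta\in(0,1/4)$ with $(1-\gamma-2\delta)\beta\ge\nu$, and a constant $A>0$ with $\|Q_t-Q^\pi\|\le A/2$ for all $t$.

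By Azuma's inequality, each of $|\sum_{k\ge t}\zeta_k\omega_k|$ and $|\sum_{k\ge t}\zeta_k\omega_k'|$ exceeds $(t+t_0)^{-\sigma}$ with probability at most $2\exp(-\Omega(t^{1-2\sigma}))$. So there is a random time $T$, with all moments finite, such that neither exceeds this level for any pair and any $t\ge T$. We may take $T$ to be at least any given constant. Define the envelope
\[
E_t=A\Big(\frac{T+t_0}{t+t_0}\Big)^\nu .
\]

Fix a pair, and write $y_t=q_t-q^\pi$. We treat the two signs of the error together, through the two choices
\[
e_t=Q_t-Q^\pi,\ \ h_t=\zeta_t\omega_t'\qquad\text{and}\qquad e_t=Q^\pi-Q_t,\ \ h_t=\zeta_t\xi_t(y_t+\gamma E_t)-\zeta_t\omega_t .
\]
Whenever $\|Q_t-Q^\pi\|\le E_t$, Eqs.~\ref{eq:up} and~\ref{eq:down}, which hold pathwise, give for both choices
\begin{equation}\label{eq:raterec}
e_{t+1}\le(1-\zeta_t)e_t+\gamma\zeta_tE_t+h_t .
\end{equation}
Next, $y_{t+1}=y_t-\alpha\kappa_t\zeta_t\xi_t$ implies
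\[
\zeta_t\xi_t(y_t+\gamma E_t)=\frac{y_t^2-y_{t+1}^2}{2\alpha\kappa_t}+\frac{\gamma E_t(y_t-y_{t+1})}{\alpha\kappa_t}+\frac{(y_{t+1}-y_t)^2}{2\alpha\kappa_t}.
\]
Here $y_t$ is bounded, and $1/\kappa_t$ and $E_t/\kappa_t$ decrease to zero. Since $E_t\le A$ for $t\ge T$, summation by parts bounds the tail sums of the first two terms by $O(1/\kappa_t)$. The third term is $O(\zeta_t\eta_t)=O(t^{\sigma-2})$. As $\sigma<1/2$, the tails $\bar h_t=\sum_{k\ge t}h_k$ satisfy $|\bar h_t|\le C(t+t_0)^{-\sigma}$ for $t\ge T$, with a deterministic $C$ that does not depend on $T$. Because $\nu<\sigma$, taking $T$ above a large constant gives $|\bar h_t|\le\delta E_t$ for all $t\ge T$.

We claim that $e_t+\bar h_t\le(1-\delta)E_t$ for all $t\ge T$, all pairs, and both signs. This holds at $T$, since $1/2+\delta\le1-\delta$. If it holds at time $t$, then $\|Q_t-Q^\pi\|\le E_t$, and Eq.~\ref{eq:raterec} gives
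\[
\begin{aligned}
e_{t+1}+\bar h_{t+1}&\le(1-\zeta_t)(e_t+\bar h_t)+\zeta_t(\gamma+\delta)E_t\le(1-\delta)E_t-(1-\gamma-2\delta)\zeta_tE_t\\
&\le(1-\delta)\Big(1-\frac\nu{t+t_0}\Big)E_t\le(1-\delta)E_{t+1}.
\end{aligned}
\]
Hence $\|Q_t-Q^\pi\|\le E_t$ for $t\ge T$. The same bound holds for $t<T$, where $E_t\ge A$. Taking expectations gives the rate $O(t^{-\nu})$.

Finally, for $\beta=\sigma/\lambda$ the schedule is globally stable, so Theorem~\ref{thm:global} supplies the deterministic bound. In this case $\min\{(1-\gamma)\beta,\sigma\}=2\sigma\min\{\nu^*,1/2\}$, which proves the last statement of the theorem. \qed

\end{document}
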